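# The Approximability of Fairlet Decomposition for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fairlet decomposition problem that Ahmadian, Epasto, Kumar, and Mahdian introduced as a step toward fair correlation clustering. They reduce it to a median problem and lose a factor $4f$, where $f$ is the fairlet size. We ask how much of this loss is inherent.

When no color may hold a majority in a fairlet, we improve their approximation ratio from $24$ to $2$, and we prove that every smaller ratio is Unique-Games-hard. For fairlets of any size, a small change to the median cost lowers the loss to $1+\sqrt2$. This constant is also optimal: as fairlets grow, it becomes Unique-Games-hard to do better, even when an optimal median solution is supplied. For $C$ equally represented colors, we improve the ratio from $4C^2$ to $2+2\sqrt2$.

## 1 Introduction

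A standard way to make a clustering fair is to split the input into small fair sets, called *fairlets*, and then cluster these sets [11]. For metric objectives, a good fairlet is one whose points are close together. Ahmadian, Epasto, Kumar, and Mahdian [2] found the counterpart for correlation clustering. Their cost, $\mathrm{fcost}$, charges for the negative edges inside each fairlet and for the edges of minority sign between each pair of fairlets.

This cost does not mention clusters. It counts the edits after which the members of every fairlet are indistinguishable. Up to a factor of two, its minimum bounds the additive price of fairness for a whole family of graph editing problems (Proposition 3.4).

The cost is a sum over *pairs* of fairlets, which makes it awkward to minimize. In [2] it is replaced by the median cost of the rows of the adjacency matrix, which is a sum over single fairlets. The replacement loses a factor $4f$ for fairlets of size $f$. We ask:

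> *How well can $\mathrm{fcost}$ be minimized, and how much harder is it than its median relaxation?*

We show that the gap between the two problems is a constant, and we determine it at both ends of the range of sizes. It is $2$ for pairs and triples, and it tends to $1+\sqrt2$ for large fairlets. The lower bounds apply to all polynomial-time algorithms.

The table summarizes the results. Here $\alpha$ is the largest fraction of a fairlet that one color may occupy, and $\gamma$ is an approximation ratio for the median problem.

| Setting | Ratio in [2] | Our ratio | Unique-Games-hard below |
|---|---|---|---|
| $\alpha=1/2$ | $24$ | $2$ | $2$ |
| Any rule, median optimum given | $4f$ | $1+\sqrt2$ (pinned median, Section 2) | $1+\sqrt2-o(1)$ as fair sets grow |
| $\alpha=1/C$, with $C$ colors | $4C^2$ | $2+2\sqrt2$ | $2$, and $1+\sqrt2-o_C(1)$ |
| $\alpha=1/t$ | $(8t-4)\gamma$ | $(3+\sqrt2)\gamma+3$ | $2$, and $1+\sqrt2-o_t(1)$ |

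**Related work.**

*Fair correlation clustering.* The problem was introduced in [1, 2]. Later work gives bicriteria algorithms [3] and repairs an unfair clustering after computing it [9, 10]. For $C$ equal colors, the repair approach gives ratio $O(C^{1.6}\log^{2.81}C)$ [10]. We know of no later work on minimizing $\mathrm{fcost}$. Inserting known median algorithms [4, 5, 8] into the reduction of [2] gives ratios $12$ for $\alpha=1/2$ and $8C$ for $\alpha=1/C$.

*Biclustering.* Puolamäki, Hanhijärvi, and Garriga [18] showed that clustering the rows and the columns of a binary matrix separately loses at most $1+\sqrt2$, and they gave an example where it loses $2$. Lemma 4.1(b) is their inequality. Its extremal case, a square covering half of a block, guides our second hardness construction.

*Techniques.* We use simplex matching [4] as Blocki and Williams [7] did for 2-anonymity. Matching all colors to one hub color goes back to [5], and to [8] in fair clustering. Independent rounding of a convex quadratic program is familiar from scheduling [19]. Our reductions follow the usual pattern of one product gadget per variable of a unique game [14]. The first one counts the tests touched by the chosen labels, an idea related to the factor-2 hardness of Gandhi and Kortsarz [13].

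## 2 Problem Statement

**Fairlet decomposition cost.** The input is a complete graph on a colored vertex set $V$, whose edges are positive or negative [6]. Let $A(u,v)=1$ if $u=v$ or $uv$ is positive, and let $A(u,v)=0$ otherwise. For a binary array $B$, let $\mu(B)$ be the smaller of its number of zeros and its number of ones.

Write $\mathrm{in}(P)$ for the number of negative edges inside $P\subseteq V$. Costs of single sets extend to a partition $\mathcal P$ by summation. Define
$$\mathrm{out}(\mathcal P)=\sum_{\{P,Q\}\subseteq\mathcal P,\ P\ne Q}\mu(A[P,Q]),\qquad \mathrm{fcost}(\mathcal P)=\mathrm{in}(\mathcal P)+\mathrm{out}(\mathcal P).$$
Two vertices are *twins* if their rows in $A$ are equal. Then $\mathrm{fcost}(\mathcal P)$ is the least number of sign changes that make every part a set of twins. In particular, refining a partition never increases it.

**Fairness constraints.** A fairness rule declares some nonempty sets *fair*. It depends only on color counts, and disjoint unions of fair sets are fair. One example prescribes the proportions of the colors. Another allows each color at most an $\alpha$ fraction.

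We assume that $V$ is fair. A *fairlet decomposition* is a partition of $V$ into fair sets, and $\mathrm{OPT}$ is the least $\mathrm{fcost}$ of one.

A set is *rainbow* if its colors are distinct. For $\alpha=1/t$ with $t$ an integer, every fair set splits efficiently into rainbow sets with sizes in $[t,2t)$ [2, Lemma 4.9 and its proof].

**Median costs.** Let $d(u,v)$ be the Hamming distance between rows $u$ and $v$ of $A$. The median cost of [2] is the least total distance from the rows in $P$ to a common center:
$$\mathrm{mcost}(P)=\sum_{w\in V}\mu(A[P,w]).$$
We also use the *pinned* median cost, in which the center must equal $1$ on the coordinates in $P$:
$$\mathrm{pcost}(P)=\mathrm{ext}(P)+2\,\mathrm{in}(P),\qquad\text{where}\quad \mathrm{ext}(P)=\sum_{w\notin P}\mu(A[P,w]).$$
Neither cost increases under refinement.

**Unique games.** A unique game is a bipartite multigraph with edge set $\Gamma$ and a permutation $\pi_e$ of $[q]$ for each edge $e=(u,w)$. A labeling $\ell$ satisfies $e$ if $\ell(w)=\pi_e(\ell(u))$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

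The Unique Games Conjecture [14] states that for each $\delta>0$ there is a $q$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. We write *UG-hard* for NP-hard under this conjecture. A proof of the conjecture has been announced [17]; granting it, our lower bounds are NP-hardness results.

## 3 Overview of Results

We first sharpen the reduction to median cost.

**Theorem 3.1.** *Let $\mathcal P$ be a fairlet decomposition.*

- *(a) If $\mathcal P$ is a $\gamma$-approximation for $\mathrm{pcost}$, then $\mathrm{fcost}(\mathcal P)\le(1+\sqrt2)\gamma\,\mathrm{OPT}$.*
- *(b) If $\mathcal P$ is a $\gamma$-approximation for $\mathrm{mcost}$ and its parts have size at most $3$, then $\mathrm{fcost}(\mathcal P)\le2\gamma\,\mathrm{OPT}$.*
- *(c) If $\mathcal P$ is a $\gamma$-approximation for $\mathrm{mcost}$, its parts have size at most $f$, and all fair sets have size at least $t$, then*
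$$\mathrm{fcost}(\mathcal P)\le\Big((1+\sqrt2)\gamma+1+\frac{f-1}{t}(\gamma+1)\Big)\mathrm{OPT}.$$

**Theorem 3.2.** *In deterministic polynomial time, $\mathrm{fcost}$ can be approximated within*

- *(a) $2$, for $\alpha=1/2$ and any number of colors;*
- *(b) $2+2\sqrt2$, for $\alpha=1/C$ and $C$ colors;*
- *(c) $(3+\sqrt2)\gamma+3$, for $\alpha=1/t$, given a $\gamma$-approximation for $\mathrm{mcost}$.*

*Here $C$ and $t$ may be part of the input.*

Our main result is that the constants $2$ and $1+\sqrt2$ cannot be improved.

**Theorem 3.3.** *For every $\varepsilon>0$ there is a $t$ such that the following holds for every fixed fairness rule that admits a fair set.*

- *(a) If no single vertex is fair, then approximating $\mathrm{fcost}$ within $2-\varepsilon$ is UG-hard.*
- *(b) If all fair sets have size at least $t$, then approximating $\mathrm{fcost}$ within $1+\sqrt2-\varepsilon$ is UG-hard.*

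*Both statements hold on instances where a decomposition minimizing both $\mathrm{mcost}$ and $\mathrm{pcost}$ can be found in polynomial time.*

Finally, we record what a good decomposition provides. Identify an instance $G$ with its graph of positive edges, and let $\mathrm{dist}$ count edge edits.

**Proposition 3.4.** *Let $\mathcal H$ be a graph class closed under deleting vertices and adding twins. Given a partition $\mathcal P$ and a graph $H\in\mathcal H$ on $V$, one can find in polynomial time a graph $H'\in\mathcal H$ on $V$ in which every part is a set of twins and*
$$\mathrm{dist}(G,H')\le\mathrm{dist}(G,H)+2\,\mathrm{fcost}(\mathcal P).$$

The proof is in Appendix A. Consider editing $G$ into a member of $\mathcal H$ whose twin classes are fair. This costs at least $\mathrm{OPT}$, and at least as much as unconstrained editing. So a $\rho$-approximation for unconstrained editing and an $\eta$-approximation for $\mathrm{fcost}$ give ratio $\rho+2\eta$. The same decomposition serves for every class $\mathcal H$.

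For disjoint unions of cliques, this editing problem is fair correlation clustering. With $C$ equal colors we obtain ratio $\rho+4+4\sqrt2$, which removes the dependence on $C$ in [2, 10].

## 4 Fairlet Decomposition

### 4.1 Reduction to median cost

We compare the costs one block at a time. For a binary matrix $B$, let $T(B)$ be the sum of $\mu$ over all its rows and all its columns. Put $\kappa=(1+\sqrt2)/2$. The next three lemmas are proved in Appendix B.

**Lemma 4.1.** *Let $B$ be a binary matrix.*

- *(a) The sum of $\mu$ over the columns of $B$ is at most $\mu(B)$, and likewise for rows.*
- *(b) [18] $\mu(B)\le\kappa\,T(B)$.*
- *(c) If $B$ has at most three rows and at most three columns, then $\mu(B)\le T(B)$.*

**Lemma 4.2.** *Every partition satisfies*
$$\mathrm{ext}\le\mathrm{mcost}\le\mathrm{pcost}\le2\,\mathrm{fcost}\qquad\text{and}\qquad\mathrm{out}\le\kappa\,\mathrm{ext}.$$
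*If its parts have size at most $3$, then also $\mathrm{fcost}\le\mathrm{mcost}$.*

A factor of order $f$ is unavoidable when comparing $\mathrm{fcost}$ with $\mathrm{mcost}$ on the same partition. In an all-negative graph, a part of size $f\ge2$ has median cost $f$ and contains $\binom f2$ negative edges. We avoid the factor by charging such edges to the optimum.

**Lemma 4.3.** *If the parts of $\mathcal P$ have size at most $f$ and all fair sets have size at least $t$, then*
$$\mathrm{in}(\mathcal P)\le\mathrm{OPT}+\frac{f-1}{2t}\big(\mathrm{mcost}(\mathcal P)+2\,\mathrm{OPT}\big).$$

*Proof of Theorem 3.1.* By Lemma 4.2, the minimum of either median cost is at most $2\,\mathrm{OPT}$. For (a), use $\mathrm{fcost}\le\mathrm{in}+\kappa\,\mathrm{ext}\le\kappa\,\mathrm{pcost}$. For (b), use $\mathrm{fcost}\le\mathrm{mcost}$. For (c), add $\mathrm{out}\le\kappa\,\mathrm{mcost}$ to Lemma 4.3. ∎

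### 4.2 Algorithms

We now prove the three parts of Theorem 3.2.

#### 4.2.1 $\alpha=1/2$

Anshelevich and Karagiozova [4] find a minimum-cost perfect matching in polynomial time in any hypergraph with edges of sizes $2$ and $3$ whose nonnegative integer costs $c$ satisfy the following condition. Whenever $uvw$ is an edge, so are its three pairs, and
$$c(uv)+c(vw)+c(uw)\le2c(uvw).$$

Take the rainbow pairs and triples as edges, with $c=\mathrm{mcost}$. A column that is nonconstant on a triple separates exactly two of its pairs, so the condition holds with equality. Every fairlet decomposition refines to a perfect matching of this hypergraph. Hence we can minimize $\mathrm{mcost}$ exactly, and Theorem 3.1(b) gives ratio $2$. ∎

#### 4.2.2 $\alpha=1/C$ for $C$ colors

The color classes $V_1,\dots,V_C$ have equal size. Fix a rational $\kappa'\in[\kappa,\kappa+\frac1{2C}]$.

> **Algorithm 1.** For each hub color $h$, do the following, and return the best result.
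>
> 1. Over all $x$ that are fractional perfect matchings between $V_h$ and each other class, minimize
> $$\Phi_h(x)=\kappa'\sum_{u\in V_h,\ v\notin V_h}d(u,v)x_{uv}+\frac12\sum_{u\in V_h}\Big(\sum_{v\notin V_h:\ A(u,v)=0}x_{uv}\Big)^2.$$
> 2. Independently for each other class, sample a perfect matching with marginals $x$.
> 3. For each $u\in V_h$, form the fairlet $P_u$ consisting of $u$ and its partners.

Step 1 is a convex quadratic program, which is solvable in polynomial time [15]. Step 2 uses the Birkhoff–von Neumann decomposition.

We first bound the cost of the rounding. Let $z_u$ be the number of negative neighbors of $u$ in $P_u$. Consider a negative edge $vw$ inside $P_u$. If one endpoint, say $w$, has $A(u,w)=1$, then coordinate $w$ contributes to $d(u,v)$. At most $\binom{z_u}2$ negative edges have no such endpoint. The coordinates outside $P_u$ contribute at least $\mathrm{ext}(P_u)$ to $\sum_{v\in P_u}d(u,v)$. So Lemma 4.2 gives
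$$\mathrm{fcost}\le\kappa\sum_{u\in V_h}\sum_{v\in P_u}d(u,v)+\sum_{u\in V_h}\binom{z_u}2 .$$
By independence, $\mathbf E\binom{z_u}2\le\frac12(\mathbf Ez_u)^2$. Thus the right side has expectation at most $\Phi_h(x)$. Fixing the matchings one at a time by conditional expectations makes the bound deterministic.

It remains to bound $\min\Phi_h$ for some $h$. Take an optimal decomposition $\mathcal Q$ into rainbow sets of size $C$. It gives an integral solution $x^h$ for every $h$. For $Q\in\mathcal Q$, let $z_{Q,w}$ be the number of zeros in $A[Q,w]$. Then
$$\sum_h\Phi_h(x^h)=\sum_{Q\in\mathcal Q}\Big(\sum_{w\in V}2\kappa'z_{Q,w}(C-z_{Q,w})+\frac12\sum_{w\in Q}z_{Q,w}^2\Big).$$
Let $k$ be the contribution of column $w$ to $\mathrm{pcost}(Q)$. It equals $z_{Q,w}$ if $w\in Q$, and $\min(z_{Q,w},C-z_{Q,w})$ otherwise. Since $k^2\ge k$, this column contributes to the sum above at most
$$2\kappa'k(C-k)+\tfrac12k^2\le\big(2\kappa'C-2\kappa'+\tfrac12\big)k\le2\kappa Ck .$$
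Hence some $h$ has $\Phi_h(x^h)\le2\kappa\,\mathrm{pcost}(\mathcal Q)\le4\kappa\,\mathrm{OPT}$. ∎

#### 4.2.3 $\alpha=1/t$

Refine the given decomposition into rainbow sets with sizes in $[t,2t)$. Then apply Theorem 3.1(c) with $(f-1)/t<2$. ∎

## 5 Hardness of Approximation

The median cost sees the edits that each fairlet needs. It does not see whether two fairlets can share the same edits. We build gadgets with one natural decomposition per label, so that two gadgets share edits when their labels agree. The lemmas of this section are proved in Appendix C.

### 5.1 The construction

Fix a fair multiset of colors $c_0,\dots,c_{L-1}$ and a multiple $N$ of $L$. Let $X=\mathbb Z_N^q$, and give $x\in X$ the color $c_i$ with $i\equiv\sum_ax_a\pmod L$. Let $\mathcal L_a$ be the partition of $X$ into lines in direction $a$. Every line splits into fair sets of size $L$, so it is fair.

A *test* is a binary matrix $M$ indexed by $X\times X$. For partitions $\mathcal P,\mathcal Q$ of $X$, put
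$$\mathrm{cost}_M(\mathcal P,\mathcal Q)=\sum_{P\in\mathcal P,\ Q\in\mathcal Q}\mu(M[P,Q]).$$

Take a unique game with gap parameter $\delta$, and tests $M_1,\dots,M_J$. Choose a prime $p\ge\max(J|\Gamma|,\delta^{-2})$ of polynomial size, and distinct elements $r(e,j)\in\mathbb F_p$ for $e\in\Gamma$ and $j\in[J]$. We list the positive edges of the instance; all other edges are negative.

- **Gadgets.** For each variable $v$ and each $\xi\in\mathbb F_p^2$, the gadget $g=(v,\xi)$ has a copy $X_g$ of $X$, which is a positive clique.
- **Links.** For $e=(u,w)$ and $j\in[J]$, the gadgets $g=(u,\xi)$ and $g'=(w,\xi')$ form an *$(e,j)$-link* if $\xi_1\xi_1'+\xi_2+\xi_2'=r(e,j)$. On this link, $x\in X_g$ and $y\in X_{g'}$ are joined positively if $M_j(x,y\circ\pi_e)=1$, where $(y\circ\pi_e)_a=y_{\pi_e(a)}$.
- **Separators.** Let $D$ be the number of positive edges on links, and let $R$ be the least multiple of $L$ above $2D$. Each gadget gets a set $Z_g$ of $R$ further vertices, colored by repeating the fair multiset. The set $Z=\bigcup_gZ_g$ is a positive clique, and all edges between $X_g$ and $Z_g$ are positive.

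Each pair $(e,j)$ has $p^3$ links, and two gadgets form at most one link. The numbers $q$ and $N$ will be constants, so the instance has polynomial size. Call a partition *separated* if each part lies within one set $X_g$ or one set $Z_g$.

**Lemma 5.1.** *Each of $\mathrm{fcost}$, $\mathrm{mcost}$, and $\mathrm{pcost}$ is minimized by a separated decomposition. The $\mathrm{fcost}$ of a separated partition is the sum of the test costs on the links. A decomposition minimizing both median costs can be found in polynomial time.*

The next lemma limits how often linked gadgets can agree on labels.

**Lemma 5.2.** *Suppose that the game has value at most $\delta$. Give each gadget a nonnegative vector $\lambda_g\in\mathbb R^q$ with sum at most $1$. Then, for any map $j:[q]\to[J]$,*
$$\mathbf E_{e\in\Gamma}\sum_{a\in[q]}\mathbf E_{(g,g')}\big[\lambda_g(a)\,\lambda_{g'}(\pi_e(a))\big]\le2\delta,$$
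*where $(g,g')$ is a uniformly random $(e,j(a))$-link.*

### 5.2 The factor $2$

Take $N=L\ge2$ and $J=q$. Let $M_a(x,y)=1$ exactly when $x_a=y_a$. Each test has $m=|X|^2/L$ ones.

**Lemma 5.3.** *To every partition $\mathcal P$ of $X$ into pairs and triples one can assign a probability vector $\lambda_{\mathcal P}\in\mathbb R^q$, compatibly with permutations of the coordinates, so that for all such $\mathcal P,\mathcal Q$ and all $a$,*
$$\mathrm{cost}_{M_a}(\mathcal P,\mathcal Q)\ge m\big(\lambda_{\mathcal P}(a)+\lambda_{\mathcal Q}(a)-6L\,\lambda_{\mathcal P}(a)\lambda_{\mathcal Q}(a)\big).$$

*Proof of Theorem 3.3(a).* Suppose that a labeling $\ell$ satisfies a $1-\delta$ fraction of the edges. Use $\mathcal L_{\ell(v)}$ in every gadget of $v$, and use the sets $Z_g$ as the remaining parts. For $e=(u,w)$, an $(e,a)$-link costs nothing unless $a=\ell(u)$ or $\pi_e(a)=\ell(w)$, and it never costs more than $m$. On a satisfied edge, these two conditions select the same $a$. Hence
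$$\mathrm{OPT}\le(1+\delta)\,|\Gamma|p^3m.$$

Now suppose that the value is at most $\delta$. Take a separated optimal decomposition and refine it into pairs and triples, ignoring colors. Sum Lemma 5.3 over all links. For each $(e,a)$, every gadget of either endpoint of $e$ lies on exactly $p$ links. So the linear terms total $2|\Gamma|p^3m$. Lemma 5.2 bounds the quadratic terms, and we get
$$\mathrm{OPT}\ge(2-12L\delta)\,|\Gamma|p^3m.$$
The ratio of the two bounds tends to $2$ as $\delta\to0$. ∎

### 5.3 The factor $1+\sqrt2$

Here we use a single test with a density parameter $\sigma$ just below $1/\sqrt2$. When two gadgets choose the same direction, the nonzero blocks have density about $\sigma$. Filling in their zeros costs about $1/\sigma-1\approx\sqrt2-1$ per positive edge. When the directions differ, the nonzero blocks have density about $\sigma^2<1/2$, so every positive edge must be paid for. The main work is to show that parts other than lines cannot avoid this cost.

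Fix a small $\zeta>0$, and put $\sigma=1/\sqrt2-\zeta$ and $\tau=1/\sqrt2-\zeta/2$. Choose positive integers $k,t_0,t,\Delta$, in this order, so that
$$\Big(\frac\sigma\tau\Big)^k\le\frac\zeta2,\qquad\frac{k2^k}{t_0\tau^k}\le\frac\zeta2,\qquad\tau^2+\frac{2t_0}t\le\frac12,\qquad2t\sigma^\Delta\le\zeta.\tag{1}$$
Put $s=2t^2\Delta$ and $\delta=\zeta/(2s^2)$, and let $q$ be the alphabet size for this $\delta$. These constants depend only on $\zeta$. We choose $N$ last, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

Let $B$ be an $N\times N$ binary matrix in which any $j\le k+1$ distinct rows have $(\sigma^j+o(1))N$ common ones, and likewise for columns. A random matrix of density $\sigma$ has this property, by the Chernoff and union bounds. Since $N$ is a constant, $B$ can be built into the reduction. Take $J=1$ and the test
$$M(x,y)=\prod_{a\in[q]}B(x_a,y_a),$$
and let $m$ be its number of ones.

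Call two points of $X$ *near* if they differ in at most $\Delta$ coordinates. The *list* $\Lambda(P)$ of a set $P\subseteq X$ consists of the coordinates in which some near pair of $P$ differs. If $|P|<2t$, then $|\Lambda(P)|\le s$. We write $\mathcal P(x)$ for the part of $\mathcal P$ containing $x$.

**Lemma 5.4.** *The following hold for all large $N$.*

- *(a) For every $a$, $\mathrm{cost}_M(\mathcal L_a,\mathcal L_a)\le(1/\sigma-1+\zeta)m$.*
- *(b) Let $\mathcal P,\mathcal Q$ be partitions of $X$ with part sizes in $[t,2t)$. Let $\omega$ be the probability that $\Lambda(\mathcal P(x))$ meets $\Lambda(\mathcal Q(y))$ for independent uniform $x,y\in X$. Then*
$$\mathrm{cost}_M(\mathcal P,\mathcal Q)\ge(1-9\zeta-2\omega)m.$$

*Proof of Theorem 3.3(b).* If the value is at least $1-\delta$, use the line partitions of a good labeling, as before. Lemma 5.4(a) applies to the links of satisfied edges, and every other link costs at most $m$. Hence
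$$\mathrm{OPT}\le(1/\sigma-1+\zeta+\delta)\,|\Gamma|p^3m.$$

If the value is at most $\delta$, take a separated optimal decomposition and refine it into parts with sizes in $[t,2t)$, ignoring colors. Let $\mathcal P_g$ be the resulting partition of $X_g$, and set
$$\lambda_g(a)=\frac1s\Pr_{x\in X_g}\big[a\in\Lambda(\mathcal P_g(x))\big].$$
This vector has sum at most $1$. On a link $(g,g')$ of the edge $e$, the union bound gives $\omega\le s^2\sum_a\lambda_g(a)\lambda_{g'}(\pi_e(a))$. By Lemma 5.2, the average of $\omega$ over all links is at most $2\delta s^2=\zeta$. Lemma 5.4(b) now gives
$$\mathrm{OPT}\ge(1-11\zeta)\,|\Gamma|p^3m.$$
As $\zeta\to0$, the ratio of the two bounds tends to $1/(\sqrt2-1)=1+\sqrt2$. The final sentence of the theorem follows from Lemma 5.1. ∎

Both lower bounds on $\mathrm{OPT}$ use only the sizes of the parts, so they persist when colors are ignored. Theorem 3.2(a) also covers the case where all colors are distinct. Thus $2$ is the approximation threshold of a problem with no colors at all: edit as few edges as possible so that every vertex has a twin.

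## 6 Conclusions

Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio for the fairlet decomposition problem of [2] is exactly $2$ when $\alpha=1/2$. Given an optimal pinned median decomposition, the best ratio that holds for all fairlet sizes is exactly $1+\sqrt2$.

Two gaps remain. For $C\ge3$ equal colors, our upper bound $2+2\sqrt2$ does not meet our lower bounds. For general $\alpha=1/t$, our guarantee still depends on an algorithm for the median problem, as it does in [2].

## References

[1] S. Ahmadi, S. Galhotra, B. Saha, and R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.

[2] S. Ahmadian, A. Epasto, R. Kumar, and M. Mahdian. Fair correlation clustering. In *AISTATS*, 2020. arXiv:2002.02274.

[3] S. Ahmadian and M. Negahbani. Improved approximation for fair correlation clustering. In *AISTATS*, 2023.

[4] E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM J. Comput.*, 40(3), 2011.

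[5] H.-J. Bandelt, Y. Crama, and F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Appl. Math.*, 49, 1994.

[6] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Mach. Learn.*, 56, 2004.

[7] J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *ICALP*, 2010.

[8] M. Böhm, A. Fazzone, S. Leonardi, and C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892, 2020.

[9] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen, and R. Nobahari. Towards fair representation: Clustering and consensus. In *COLT*, 2025.

[10] D. Chakraborty, K. Chatterjee, D. Das, and T.-L. Nguyen. Generalizing fair clustering to multiple groups: Algorithms and applications. arXiv:2511.11539, 2025.

[11] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NIPS*, 2017.

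[12] F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9, 1989.

[13] R. Gandhi and G. Kortsarz. On set expansion problems and the small set expansion conjecture. *Discrete Appl. Math.*, 194, 2015.

[14] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5), 1980.

[16] M. Krivelevich and B. Sudakov. Pseudo-random graphs. In *More Sets, Graphs and Numbers*, Springer, 2006.

[17] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[18] K. Puolamäki, S. Hanhijärvi, and G. C. Garriga. An approximation ratio for biclustering. *Inf. Process. Lett.*, 108:45–49, 2008.

[19] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *J. ACM*, 48(2), 2001.

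## A Deferred Proofs of Section 3

*Proof of Proposition 3.4.* As in [2, Lemma 3.1], choose a representative $r_P$ of each part $P$, independently and uniformly. Form $H'$ by restricting $H$ to the representatives and making the rest of each part twins of its representative. Then $H'\in\mathcal H$, and the edits inside parts number $\mathrm{in}(\mathcal P)$.

Consider a block $P\times Q$ with $P\ne Q$. Put $b=|P||Q|$ and $k=\mu(A[P,Q])$. A pair $(u,v)$ in this block is edited only if $A(u,v)\ne A(r_P,r_Q)$, or $G$ and $H$ disagree on $r_Pr_Q$. The first event accounts for $2k(b-k)/b\le2k$ pairs in expectation. The expected number for the second equals the number of disagreements between $G$ and $H$ in the block.

Summing over blocks gives the bound in expectation. Conditional expectations make the choice deterministic. ∎

## B Deferred Proofs of Section 4

*Proof of Lemma 4.1.* (a) Changing $\mu(B)$ entries makes the matrix constant, and hence makes every row and column constant.

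(b) Give each row and column its majority value, breaking ties arbitrarily. Let $x$ and $y$ be the fractions of rows and of columns with value $1$. After complementing if necessary, $x+y\le1$, so $z=\sqrt{xy}\le1/2$. Let $\bar T$ and $\bar\mu$ be $T(B)$ and $\mu(B)$ divided by the number of entries.

An entry whose row and column have different values disagrees with one of them. Thus
$$\bar T\ge x+y-2xy\ge2z(1-z).$$
An entry equal to $1$ disagrees with its row or its column unless both have value $1$. Thus $\bar\mu\le z^2+\bar T$.

If $z\ge1-1/\sqrt2$, then $\bar T\ge\sqrt2-1$, and so $\bar\mu\le1/2\le\kappa\bar T$. Otherwise $z^2\le\frac z{2(1-z)}\bar T\le(\kappa-1)\bar T$, and again $\bar\mu\le\kappa\bar T$.

(c) Suppose that $i$ rows and $j$ columns are nonconstant. Then $T(B)=i+j$.

If there are both a constant row and a constant column, then all constant rows and columns have the same value, and $i,j\le2$. The other value occurs at most $ij\le i+j$ times.

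Otherwise, by symmetry, no row is constant, so $B$ has exactly $i\le3$ rows. If $j\ge1$, then $\mu(B)\le\lfloor3i/2\rfloor\le i+1$. If $j=0$, all rows are equal and $\mu(B)=i$. ∎

*Proof of Lemma 4.2.* The columns $w\in P$ of $A[P,P]$ contain $2\,\mathrm{in}(P)$ zeros in total, which gives $\mathrm{ext}\le\mathrm{mcost}\le\mathrm{pcost}$. Since $A$ is symmetric,
$$\mathrm{ext}(\mathcal P)=\sum_{\{P,Q\}\subseteq\mathcal P,\ P\ne Q}T(A[P,Q]).$$
So Lemma 4.1(a) gives $\mathrm{ext}\le2\,\mathrm{out}$, and hence $\mathrm{pcost}\le2\,\mathrm{fcost}$. Lemma 4.1(b) gives $\mathrm{out}\le\kappa\,\mathrm{ext}$.

For parts of size at most $3$, Lemma 4.1(c) gives $\mathrm{out}\le\mathrm{ext}$. Every $w\in P$ that meets a negative edge inside $P$ has a nonconstant column $A[P,w]$. A graph on at most three vertices has no more edges than non-isolated vertices. Hence $\mathrm{in}(P)\le\mathrm{mcost}(P)-\mathrm{ext}(P)$, and $\mathrm{fcost}\le\mathrm{mcost}$ follows. ∎

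*Proof of Lemma 4.3.* Let $\mathcal Q$ be an optimal decomposition. Let $A^*$ be obtained from $A$ by $\mathrm{OPT}$ edits that make every part of $\mathcal Q$ a set of twins. Let $e(u)$ count the edits at $u$, so that $\sum_ue(u)=2\,\mathrm{OPT}$.

At most $\mathrm{OPT}$ negative edges inside parts of $\mathcal P$ are edited. Let $uv$ be one that is not. Then $A^*(u,v)=0$, so $u$ and $v$ lie in different parts of $\mathcal Q$, and their rows in $A^*$ differ on all of these two parts. Therefore
$$2t\le d(u,v)+e(u)+e(v).$$
Sum the right side over all pairs inside parts of $\mathcal P$. Each vertex lies in at most $f-1$ such pairs. By the triangle inequality through the median centers, the sum is at most $(f-1)(\mathrm{mcost}(\mathcal P)+2\,\mathrm{OPT})$. ∎

## C Deferred Proofs of Section 5

*Proof of Lemma 5.1.* In a separated partition, all parts are positive cliques and all blocks outside the links are constant. This gives the formula for $\mathrm{fcost}$. It also shows that $\mathrm{fcost}\le D$ and $\mathrm{mcost}=\mathrm{pcost}\le2D$. Separated fairlet decompositions exist, since lines and the sets $Z_g$ are fair.

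The row of a vertex in $X_g$ differs on all of $Z_g$ from the row of any vertex in another set $X_{g'}$. It differs from the row of any vertex in $Z$ on all of $Z_{g'}$, for every $g'\ne g$. So a partition that mixes $X_g$ with other vertices has $\mathrm{pcost}\ge\mathrm{mcost}\ge R>2D$. By Lemma 4.2 it also has $\mathrm{fcost}>D$.

Hence, in an optimum for any of the three costs, each $X_g$ is a union of parts, and so is $Z$. Replacing the parts inside $Z$ by the sets $Z_g$ makes every block involving $Z$ constant and increases none of the costs.

Finally, the median cost of a part does not depend on the other parts. So each $X_g$, which has constant size, can be optimized by exhaustive search. ∎

*Proof of Lemma 5.2.* Fix $(e,j)$. Its links form a $p$-regular bipartite graph with $p^2$ vertices on each side. Two distinct left vertices have one common neighbor if their first coordinates differ, and none otherwise. Write $K$ for the biadjacency matrix and $\mathbf 1_n$ for the all-ones matrix of order $n$. Then
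$$KK^{\mathsf T}=pI+\mathbf 1_{p^2}-I_p\otimes\mathbf 1_p .$$
Its eigenvalues are $p^2$ (once), $p$, and $0$. So the second singular value of $K$ is $\sqrt p$.

Let $\bar\lambda_v$ be the average of $\lambda_g$ over the gadgets of $v$. Apply the expander mixing lemma (see [16]) and use $\lambda_g(a)^2\le\lambda_g(a)$. For $e=(u,w)$ this gives
$$\mathbf E_{(g,g')}\big[\lambda_g(a)\lambda_{g'}(\pi_e(a))\big]\le\bar\lambda_u(a)\bar\lambda_w(\pi_e(a))+p^{-1/2}\sqrt{\bar\lambda_u(a)\bar\lambda_w(\pi_e(a))}.$$
By Cauchy–Schwarz, the last terms sum over $a$ to at most $p^{-1/2}\le\delta$.

Now label each variable $v$ independently, giving label $a$ probability at least $\bar\lambda_v(a)$. The first terms sum to at most the probability that $e$ is satisfied. The average of this probability over $e$ is at most $\delta$. ∎

*Proof of Lemma 5.3.* For a pair or triple $P$ and a coordinate $a$, let $n_z$ count the points of $P$ with $x_a=z$. Put
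$$\theta_a(P)=\frac1{|P|}\sum_{z\in\mathbb Z_L}\min(n_z,|P|-n_z).$$
This equals $0$ if the coordinate is constant on $P$, $2/3$ if $P$ is a triple on which it takes two values, and $1$ otherwise. The points of $P$ are distinct, so either one coordinate separates all of them or at least two coordinates are nonconstant. In both cases $\sum_a\theta_a(P)\ge1$.

Let $\theta_{\mathcal P}(a)$ be the average of $\theta_a(\mathcal P(x))$ over $x\in X$, and define
$$\lambda_{\mathcal P}(a)=\theta_{\mathcal P}(a)\Big/\sum_b\theta_{\mathcal P}(b)\ \le\ \theta_{\mathcal P}(a).$$
Fix $a$. Write $\theta,\lambda$ for the values of $\mathcal P$ at $a$, and $\theta',\lambda'$ for those of $\mathcal Q$. Put $F=\mathrm{cost}_{M_a}(\mathcal P,\mathcal Q)/m$. We claim that
$$F\ge\max\{\theta,\ \theta',\ \theta+\theta'-3L\theta\theta'\}.\tag{2}$$

Each value $z$ occurs as $y_a$ in $|X|/L$ columns. So Lemma 4.1(a) bounds the cost from below by $\sum_P|P|\,\theta_a(P)\,|X|/L=m\theta$. Symmetrically, the cost is at least $m\theta'$.

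Call a part *flat* if coordinate $a$ is constant on it. At most $\frac32\theta'|X|$ points lie in non-flat parts of $\mathcal Q$. So each value $z$ occurs in at least $(1/L-\frac32\theta')|X|$ columns that belong to flat parts. By the same column count, the blocks with $P$ non-flat and $Q$ flat cost at least $m\theta(1-\frac32L\theta')$. The blocks with $P$ flat and $Q$ non-flat cost at least $m\theta'(1-\frac32L\theta)$. These two sets of blocks are disjoint, which proves (2).

It remains to show that $F\ge\lambda+\lambda'-6L\lambda\lambda'$.

- **Case 1:** $\max(\lambda,\lambda')\ge1/(6L)$. Then the right side is at most $\max(\lambda,\lambda')\le F$.
- **Case 2:** $\max(\lambda,\lambda')<1/(6L)$ and $\max(\theta,\theta')\ge1/(3L)$. Then $F\ge1/(3L)\ge\lambda+\lambda'$.
- **Case 3:** $\max(\theta,\theta')<1/(3L)$. The function $u+v-3Luv$ is nondecreasing in each variable on $[0,1/(3L)]^2$. So (2) gives $F\ge\lambda+\lambda'-3L\lambda\lambda'$. ∎

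*Proof of Lemma 5.4.* For $S\subseteq X$, let $\nu(S)$ be the number of distinct pairs $(a,x_a)$ with $a\in[q]$ and $x\in S$. The coordinates of a uniform $y\in X$ are independent. So the choice of $B$ gives, uniformly over all $S$ with $|S|\le k+1$,
$$\Pr_y\big[M(x,y)=1\text{ for all }x\in S\big]=\sigma^{\nu(S)}+o(1).\tag{3}$$
The same holds with rows and columns exchanged. In particular, $m=(\sigma^q+o(1))|X|^2$.

(a) The matrix $\prod_{b\ne a}B(x_b,y_b)$ is constant on the blocks of $\mathcal L_a\times\mathcal L_a$. It dominates $M$ and has $(\sigma^{q-1}+o(1))|X|^2$ ones. So it differs from $M$ in $(1/\sigma-1+o(1))m$ entries.

(b) We erase a few ones from $M$ and show that the remaining ones fill at most half of every block. Split each part into *components*, the connected components of the nearness relation on that part. Every coordinate outside $\Lambda(P)$ is constant on each component of $P$.

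Let $K(x)$ be the component of $x$ in $\mathcal P(x)$. Erase an entry with $M(x,y)=1$ if any of the following holds in the original matrix $M$.

1. Some $x'\in\mathcal P(x)\setminus K(x)$ has $M(x',y)=1$.
2. We have $|K(x)|\ge t_0$, and more than a $\tau$ fraction of the points $x'\in K(x)$ have $M(x',y)=1$.
3. Rule 1 or rule 2 applies with the roles of $(x,\mathcal P)$ and $(y,\mathcal Q)$ exchanged.
4. The lists of $\mathcal P(x)$ and $\mathcal Q(y)$ meet.

*Few ones are erased.* Fix $x$, and choose $y$ uniformly subject to $M(x,y)=1$. A point of $\mathcal P(x)\setminus K(x)$ differs from $x$ in more than $\Delta$ coordinates. By (3) and (1), rule 1 applies with probability at most $2t\sigma^\Delta+o(1)\le\zeta+o(1)$.

For rule 2, suppose that $|K(x)|\ge t_0$, and let $Y$ be the fraction that appears in the rule. Draw $x^1,\dots,x^k$ independently and uniformly from $K(x)$. By (3),
$$\mathbf E\,Y^k=\mathbf E\,\sigma^{\nu(\{x,x^1,\dots,x^k\})-q}+o(1).$$
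The exponent counts the new pairs (coordinate, value) that the samples add to those of $x$.

If the exponent is below $k$, then some $x^j$ adds no new pair, and fewer than $k$ were added before it. In that event $x^j$ lies in the product of the value sets seen earlier. If $n_a$ new values were seen in coordinate $a$, this product has $\prod_a(1+n_a)\le2^k$ points. So the exponent is below $k$ with probability at most $k2^k/t_0$. Markov's inequality and (1) give
$$\Pr[Y>\tau]\le\frac{\sigma^k+k2^k/t_0}{\tau^k}+o(1)\le\zeta+o(1).$$
Thus rules 1–3 erase at most $(4\zeta+o(1))m$ ones.

For rule 4 we use the standard passage from codegrees to discrepancy [12]. For any $S,S'\subseteq X$, Cauchy–Schwarz gives
$$\Big(\sum_{x\in S,\ y\in S'}(M(x,y)-\sigma^q)\Big)^2\le|X|\sum_{x,x'\in S}\ \sum_{y\in X}(M(x,y)-\sigma^q)(M(x',y)-\sigma^q).$$
By (3), the innermost sum is $o(|X|)$ when $x$ and $x'$ differ in every coordinate. There are at most $q|X|^2/N$ other pairs, and each contributes at most $|X|$. So $S\times S'$ contains $\sigma^q|S||S'|+o(|X|^2)$ ones.

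Now group the rows by their lists, and likewise the columns. There are at most $2^q$ groups on each side. Summing over the pairs of groups whose lists meet shows that rule 4 erases $(\omega+o(1))m$ ones. All the error terms are uniform in $\mathcal P$ and $\mathcal Q$.

*The surviving ones fill at most half of each block.* Consider a block $P\times Q$. By rule 4 we may assume that its two lists are disjoint.

Suppose that $(x,y)$ survives and $|K(x)|<t_0$. By rule 1, all ones of column $y$ within $P$ lie in $K(x)$. So there are at most $t_0|Q|\le(t_0/t)|P||Q|$ such survivors. The same bound holds for survivors whose column lies in a component of size below $t_0$.

Now let $K\subseteq P$ and $K'\subseteq Q$ be components of size at least $t_0$. Since the lists are disjoint, every coordinate is constant on $K$ or on $K'$. Hence, on $K\times K'$, each factor $B(x_a,y_a)$ depends only on $x$ or only on $y$. The ones of $M[K,K']$ therefore form a rectangle. If any of them survives, rules 2 and 3 bound the sides of this rectangle by $\tau|K|$ and $\tau|K'|$.

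Summing over pairs of components and using (1), the number of survivors in the block is at most
$$\Big(\tau^2+\frac{2t_0}t\Big)|P||Q|\le\frac12|P||Q|.$$

So the cost of the erased matrix equals its number of ones. Restoring one entry changes the cost by at most $1$. Therefore
$$\mathrm{cost}_M(\mathcal P,\mathcal Q)\ge m-2\big(4\zeta+\omega+o(1)\big)m\ge(1-9\zeta-2\omega)m$$
for all large $N$. ∎
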